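\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TXo}{TX\setminus 0_{TX}}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{AC}{Adversary condition}
\newtheorem*{HC}{Homology condition}

\title{A Short Proof of a Relationship Between Necessary Conditions for Feedback Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short direct proof is given of Kvalheim's theorem that the homology condition for stabilizability implies the adversary condition when the control space is a vector bundle, the state space is an orientable $n$-manifold, and the target set has nonzero \v{C}ech-Euler characteristic.
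The same proof allows the vector bundle to be replaced by any fiber bundle with $(n-1)$-connected fibers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let
\begin{equation}
\dot x=f(x,u)
\end{equation}
be a control system on a smooth $n$-dimensional manifold $X$, and let $A\subset X$ be compact.
One would like to know whether some continuous feedback $u(x)$ makes $A$ asymptotically stable.
Topology supplies tests that can show that none does.

Two classical tests concern a point in $\R^n$.
\concept{Brockett's condition} asks that $f$ attain every sufficiently small vector \cite{brockett}.
\concept{Coron's condition} asks, for $n>1$, that the restriction of $f$ to the complement $\Sigma$ of its zero set induce a surjection $H_{n-1}(\Sigma)\to H_{n-1}(\R^n\setminus\{0\})$.
Coron showed that his condition implies Brockett's \cite{coron}, and Mansouri adapted it to submanifolds of $\R^n$ \cite{mansouri07,mansouri10}.

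For compact subsets of manifolds, Brockett's test becomes the \concept{adversary condition} of Kvalheim and Koditschek \cite{kk}, and Coron's becomes the \concept{homology condition} of Kvalheim \cite{obstructions}.
Kvalheim proved that the second still implies the first, provided that the controls form a vector bundle, $X$ is orientable, and the \v{C}ech-Euler characteristic $\chi(A)$ is nonzero \cite[Thm~4]{relationships}.
He also showed that the implication can fail for a circle bundle of controls.
Recently, Jongeneel, Scolamiero, and Johansson recovered an implication in such situations by passing to ``spherical'' adversary conditions, which concern the directions attained by $f$ rather than its values \cite{jsj}.
For the adversary condition itself, the closest earlier proof is the one in \cite{relationships}.

This note gives a simpler proof of Kvalheim's theorem (Theorem~\ref{th:main}).
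The idea is to let a singular chain do the job of a stabilizing feedback law.
The homology condition provides an $(n-1)$-cycle of controls on which $f$ does not vanish.
Because $f$ is a homotopy equivalence between two vector bundles, this cycle bounds a chain whose image meets the zero section $\pm\chi(A)$ times, counted with signs.
A small perturbation of $f$ cannot change that count.

The proof in \cite{relationships} is by contraposition.
It retracts a punctured Lyapunov sublevel set, and two bundles over it, to the boundary; shows that a homology group is finitely generated; uses a cutoff function to build a control system without zeros; and compares two vector fields by means of intersection numbers in the unit sphere bundle over each boundary component.
None of these steps is needed here.
Both proofs use Lyapunov functions and the Poincar\'e-Hopf theorem.
Beyond these and basic manifold topology, the present one needs only the existence of the Thom class.

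Some ideas are inherited.
Contracting the fibers of the control bundle, and measuring adversaries against the minimum of $\|f\|$ on a compact set, both occur in \cite{relationships}.
The last step of the proof is modeled on the argument of Kvalheim and Koditschek that a stabilizing feedback law forces the adversary condition \cite[Thm~3.2]{kk}.

Background is collected in \S\ref{sec:prelim}, and control systems and the two conditions are defined in \S\ref{sec:conditions}.
The proof is in \S\ref{sec:relationship}, followed by its extension to fiber bundles with $(n-1)$-connected fibers (Corollary~\ref{cor:fiber}).

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a smooth manifold of dimension $n\geq 1$ with a Riemannian norm $\|\cdot\|$.\footnote{Theorem~\ref{th:main} is trivial for $n=0$, since then every tangent vector is zero and $\chi(A)\neq 0$ makes $A$ nonempty.}
Its tangent bundle is $p\colon TX\to X$, the zero section is $0_{TX}$, and $T_YX:=p^{-1}(Y)$ for $Y\subset X$.
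The groups $H_k$ and $H^k$ are singular, with integer coefficients.
A continuous map $g$ induces $g_\#$ on chains and $g_*$ on homology.
The \concept{support} of a chain is the union of the images of its finitely many simplices, a compact set.

Fix a continuous vector field $G$ on $X$ with unique maximal trajectories, and a compact $G$-invariant set $A$ that is \concept{asymptotically stable}: forward trajectories starting near enough to $A$ remain in any prescribed neighborhood of $A$ and tend to $A$.
The \concept{\v{C}ech-Euler characteristic} of $A$ is $\chi(A):=\sum_k(-1)^k\dim\check H^k(A;\R)$, where $\check H$ is \v{C}ech cohomology.

By the converse Lyapunov theorem \cite[Thm~3.2]{wilson}, \cite[\S6]{fp}, some open set $B\supset A$ carries a smooth proper function $V\colon B\to[0,\infty)$ with $V^{-1}(0)=A$ and $dV\cdot G<0$ off $A$.
A \concept{sublevel set} will mean $S=V^{-1}([0,c])$ with $c>0$.
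It is a compact smooth $n$-manifold whose boundary $\partial S=V^{-1}(c)$, possibly empty, misses $A$, and $G$ points strictly inward along $\partial S$.
The sublevel sets are nested and have intersection $A$, so every neighborhood of $A$ contains one.
Moreover \cite[Prop.~1]{kk},
\begin{equation}\label{eq:chi}
\chi(S)=\chi(A).
\end{equation}
Indeed, $V$ has no critical points off $A$, so inclusions between sublevel sets are homotopy equivalences, and \v{C}ech cohomology is continuous under nested intersections of compact sets.

Two textbook theorems will be used.
If a vector field has the expression $y\mapsto(y,g(y))$ on a closed coordinate ball $D$ and vanishes there only at the center $x$, its \concept{index} $\ind_x$ is the degree of $g\colon(D,\partial D)\to(\R^n,\R^n\setminus\{0\})$.
The \concept{Poincar\'e-Hopf theorem} says that the indices of a smooth vector field on a compact $n$-manifold $S$, with isolated zeros and pointing outward along $\partial S$, sum to $\chi(S)$ \cite[p.~35]{milnor}.
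Negating a vector field multiplies its indices by $(-1)^n$, so for an inward-pointing field the sum is $(-1)^n\chi(S)$.
Second, if $X$ is oriented, there is a \concept{Thom class} $\tau\in H^n(TX,\TXo)$ that takes the value $1$ on the positive generator of $H_n(T_xX,T_xX\setminus\{0\})$ for every $x\in X$ \cite[Thm~9.1]{ms}.

\section{Control Systems and Necessary Conditions for Stabilizability}\label{sec:conditions}

The definitions are those of \cite{relationships}.
A \concept{control system} consists of a topological space $U$ and continuous maps $\pi\colon U\to X$ and $f\colon U\to TX$ with $p\circ f=\pi$.
For $Y\subset X$, put
\[
U_Y:=\pi^{-1}(Y),\qquad \Sigma_Y:=\{u\in U_Y: f(u)\neq 0\}.
\]
An \concept{adversary} over $Y$ is a continuous vector field $F\colon Y\to TX$, and a control $u\in U_Y$ \concept{defeats} it if $f(u)=F(\pi(u))$.
Fix a control system, and let $A$ and $G$ be as in \S\ref{sec:prelim}.
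No relation between $G$ and $f$ is assumed.

\begin{AC}
Given a neighborhood $N_A$ of $A$, one can find a neighborhood $N_0\subset TX$ of $0_{TX}$ such that every adversary over $N_A$ with values in $N_0$ is defeated by some control.
\end{AC}

\begin{HC}
Every sufficiently small neighborhood $N$ of $A$ satisfies
\begin{equation}\label{eq:HC}
G_*H_k(N\setminus A)\subset f_*H_k(\Sigma_{N\setminus A})
\quad\text{in } H_k(T_{N\setminus A}X\setminus 0_{TX})\quad\text{for all }k.
\end{equation}
\end{HC}

The set $A$ is \concept{stabilizable} if $\pi$ has a continuous section whose composite with $f$ has unique maximal trajectories and makes $A$ invariant and asymptotically stable.
Stabilizability implies the homology condition \cite[Thm~2]{obstructions}, \cite[Thm~3]{relationships}, and it implies the adversary condition if $\chi(A)\neq0$ \cite[Thm~3.2]{kk}.
Neither fact is used below.

\section{The relationship between the conditions}\label{sec:relationship}

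Some hypothesis on $\pi$ is needed, as Kvalheim's example shows \cite[Ex.~4]{relationships}; the $n$-dimensional version below appears in \cite[Ex.~1.1]{jsj}.

\begin{example}\label{ex:sphere}
Take $X=\R^n$ with $n\geq2$, $A=\{0\}$, $G(x)=-x$, and $f$ the inclusion of the unit sphere bundle $U=\R^n\times\mathbb S^{n-1}$ in $TX$.
Away from the origin, $G/\|G\|$ is a section of $U$ homotopic to $G$ through nonvanishing vector fields, which gives the homology condition.
Yet no control defeats the zero adversary.
\end{example}

In this example the restriction of $G/\|G\|$ to a sphere around $A$ is a cycle of controls that bounds no chain in $U$.
In a vector bundle the corresponding cycle does bound, and the following lemma will be used to find a zero on a bounding chain.
The lemma is the standard homological reading of the Poincar\'e-Hopf theorem (compare \cite[\S11]{bt}), and its proof is included for completeness.

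\begin{lemma}\label{lem:PH}
Let $X$ be oriented, and let $S$ be a sublevel set with fundamental class $[S]\in H_n(S,\partial S)$.
If $\chi(A)\neq0$, then $G_*[S]\neq0$ in $H_n(TX,\TXo)$.
\end{lemma}

\begin{proof}
The vector fields on $S$ pointing strictly inward along $\partial S$ form a convex set, so they are all homotopic as maps $(S,\partial S)\to(TX,\TXo)$.
By smooth approximation and transversality, $G|_S$ may therefore be replaced by a smooth such field with a finite zero set $Z$.
Choose disjoint, positively oriented closed coordinate balls $D_x\subset S\setminus\partial S$ centered at the points $x\in Z$.
By excision $[S]=\sum_x[D_x]$ in $H_n(S,S\setminus Z)$, so $G_*[S]=\sum_xG_*[D_x]$.
On $D_x$, write $G(y)=(y,g(y))$.
Sliding the first entry to $x$ deforms this map to $y\mapsto(x,g(y))$ without creating zeros on $\partial D_x$, so $\langle\tau,G_*[D_x]\rangle=\ind_xG$.
The Poincar\'e-Hopf theorem and \eqref{eq:chi} now give $\langle\tau,G_*[S]\rangle=(-1)^n\chi(A)\neq0$.
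\end{proof}

\begin{theorem}[Kvalheim {\cite[Thm~4]{relationships}}]\label{th:main}
Let $\pi\colon U\to X$ be a vector bundle over an orientable manifold, and let $\chi(A)\neq0$.
Then the homology condition implies the adversary condition.
\end{theorem}

\begin{proof}
Orient $X$.
Given a neighborhood $N_A$ of $A$, choose a neighborhood $N\subset N_A$ of $A$ satisfying \eqref{eq:HC}, a sublevel set $S\subset N$, and a chain $\sigma$ representing $[S]\in H_n(S,\partial S)$.
The vector bundle projections $\pi\colon U_N\to N$ and $p\colon T_NX\to N$ are homotopy equivalences and $p\circ f=\pi$, so
\begin{equation}\label{eq:iso}
f_*\colon H_k(U_N)\to H_k(T_NX)
\end{equation}
is an isomorphism for every $k$.

Since $\partial\sigma$ is a cycle in $\partial S\subset N\setminus A$, \eqref{eq:HC} provides an $(n-1)$-cycle $z$ in $\Sigma_{N\setminus A}$ and an $n$-chain $b$ in $T_NX\setminus0_{TX}$ with
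\[
f_\#z=G_\#\partial\sigma+\partial b=\partial(G_\#\sigma+b).
\]
As \eqref{eq:iso} is injective for $k=n-1$, there is an $n$-chain $w$ in $U_N$ with $\partial w=z$.
Then $f_\#w-G_\#\sigma-b$ is a cycle in $T_NX$.
As \eqref{eq:iso} is surjective for $k=n$, this cycle can be made a boundary by subtracting a cycle of $U_N$ from $w$, which leaves $\partial w=z$ unchanged.
With $w$ so chosen, let $C$ and $K\subset C$ be the supports of $w$ and $z$.
Since $b$ avoids the zero section, the class $[w]\in H_n(C,K)$ satisfies
\begin{equation}\label{eq:lift}
f_*[w]=G_*[S]\neq0\quad\text{in }H_n(TX,\TXo),
\end{equation}
where the nonvanishing is Lemma~\ref{lem:PH}.

The map $f$ has no zeros on the compact set $K$, so $\|f\|\geq\delta$ on $K$ for some $\delta>0$.
Put $N_0:=\{v\in TX:\|v\|<\delta\}$, and let $F$ be any adversary over $N_A$ with values in $N_0$.
The maps
\[
f_t:=f-t\,F\circ\pi,\qquad 0\leq t\leq1,
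\]
do not vanish on $K$, so they form a homotopy of maps of pairs $(C,K)\to(TX,\TXo)$.
By \eqref{eq:lift}, $(f_1)_*[w]\neq0$, so $f_1$ does not map all of $C$ into $\TXo$.
In other words, $f(u)=F(\pi(u))$ for some $u\in C\subset U_{N_A}$.
\end{proof}

The proof also yields a stronger statement.
Recall that a space is \concept{$(n-1)$-connected} if it is nonempty and path-connected and its homotopy groups vanish in degrees $1,\dots,n-1$.

\begin{corollary}\label{cor:fiber}
Let $\pi\colon U\to X$ be a fiber bundle with $(n-1)$-connected fibers over an orientable $n$-manifold, and let $\chi(A)\neq0$.
Then the homology condition implies the adversary condition.
Moreover, for each $N_A$ one can then choose $N_0$ so that a single compact subset of $U_{N_A}$ contains a defeating control for every $N_0$-valued adversary over $N_A$.
\end{corollary}

\begin{proof}
The vector bundle hypothesis served only to make \eqref{eq:iso} injective for $k=n-1$ and surjective for $k=n$.
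Since $p$ is a homotopy equivalence, it suffices to check these properties for $\pi\colon U_N\to N$.
By the homotopy sequence of the bundle, this map is bijective on path components and on homotopy groups of degree less than $n$, and surjective in degree $n$.
Whitehead's theorem \cite[Thm~7.5.9]{spanier}, applied to each path component, says that such a map is bijective on $H_k$ for $k<n$ and surjective on $H_n$.
The required compact set is $C$, which was chosen before $F$.
\end{proof}

\begin{remark}
For $n\geq2$, ``$(n-1)$-connected'' cannot be weakened to ``$(n-2)$-connected'' in Corollary~\ref{cor:fiber}, since the fiber in Example~\ref{ex:sphere} is $\mathbb S^{n-1}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{brockett}
R.~W. Brockett.
Asymptotic stability and feedback stabilization.
In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{coron}
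J.-M. Coron.
A necessary condition for feedback stabilization.
\emph{Systems Control Lett.}, 14(3):227--232, 1990.

\bibitem{mansouri07}
A.-R. Mansouri.
Local asymptotic feedback stabilization to a submanifold: topological conditions.
\emph{Systems Control Lett.}, 56(7--8):525--528, 2007.

\bibitem{mansouri10}
A.-R. Mansouri.
Topological obstructions to submanifold stabilization.
\emph{IEEE Trans. Automat. Control}, 55(7):1701--1703, 2010.

\bibitem{kk}
M.~D. Kvalheim and D.~E. Koditschek.
Necessary conditions for feedback stabilization and safety.
\emph{J. Geom. Mech.}, 14(4):659--693, 2022.

\bibitem{obstructions}
M.~D. Kvalheim.
Obstructions to asymptotic stabilization.
\emph{SIAM J. Control Optim.}, 61(2):536--542, 2023.

\bibitem{relationships}
M.~D. Kvalheim.
Relationships between necessary conditions for feedback stabilizability.
arXiv:2312.16752, 2023.

\bibitem{jsj}
W.~Jongeneel, M.~Scolamiero, and K.~H. Johansson.
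On necessary conditions for feedback stabilizability when the control space is a fiber bundle.
arXiv:2611.12143, 2026.

\bibitem{wilson}
F.~W. Wilson, Jr.
Smoothing derivatives of functions and applications.
\emph{Trans. Amer. Math. Soc.}, 139:413--428, 1969.

\bibitem{fp}
A.~Fathi and P.~Pageault.
Smoothing Lyapunov functions.
\emph{Trans. Amer. Math. Soc.}, 371(3):1677--1700, 2019.

\bibitem{milnor}
J.~W. Milnor.
\emph{Topology from the Differentiable Viewpoint}.
University Press of Virginia, 1965.

\bibitem{ms}
J.~W. Milnor and J.~D. Stasheff.
\emph{Characteristic Classes}.
Princeton University Press, 1974.

\bibitem{bt}
R.~Bott and L.~W. Tu.
\emph{Differential Forms in Algebraic Topology}.
Springer, 1982.

\bibitem{spanier}
E.~H. Spanier.
\emph{Algebraic Topology}.
McGraw-Hill, 1966.

\end{thebibliography}

\end{document}
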